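# The Cost of Non-Crucial Markings in the Verification of C-Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract**—C-detectability asks that the crucial markings of a labeled Petri net be identified when observation starts at an unknown reachable marking. For bounded deadlock-free nets with an acyclic unobservable subnet, it can be verified on the exponentially large observer of the basis reachability graph. We determine how far this cost can be reduced for periodically strong C-detectability. Suppose that there are $n$ basis markings, of which $d$ have no crucial marking in their unobservable reach. For each fixed $d\ge1$ it suffices to follow $d+1$ basis markings at a time, and the exponent $d+1$ is optimal. The worst-case detection period is $\Theta(n^{d+1})$, and verification in time $O(n^{d+1-\epsilon})$ would refute the Strong Exponential Time Hypothesis. For large $d$, verification also needs $\Omega(d\log n)$ bits of memory, unconditionally. These lower bounds hold for deterministic one-token nets with two labels and no unobservable transitions. When $d$ is unrestricted, the problem is EXPSPACE-complete for safe nets, even if one linear constraint describes the crucial set.

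## I. Introduction

A supervisor or a diagnoser seldom sees the state of the plant. It sees a sequence of labels and keeps the set of states that agree with it. Detectability, introduced by Shu, Lin and Ying [2], asks whether this set shrinks to one state, either from some time on or repeatedly at bounded intervals. The direct test builds the observer, whose size is exponential in the number of states.

For finite automata, Shu and Lin [3] showed that strong and strong periodic detectability can be tested on a *detector*, which follows only two states. They also introduced D-detectability, where only specified pairs of states must be separated, and found that the detector fails for its strong periodic form. Balun and Masopust [4] proved that form PSPACE-complete, already for one specified pair. These results concern two extremes: every state matters, or almost none does.

Lan, Tong, Guo and Seatzu [1] defined C-detectability for labeled Petri nets, requiring only the *crucial* markings to be identified. They verify it on the observer of the basis reachability graph (BRG). They note that boundedness gives a common bound on the detection periods, and they propose as future work to treat the strong and periodically strong types with a verifier net. Two-copy constructions for ordinary detectability appear in [6], [7].

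We show that the number of copies needed for the periodically strong type depends on how many markings are *not* crucial. Let the BRG have $n$ nodes and $\mu$ edges, and let $d$ nodes have no crucial marking in their unobservable reach. Under the assumptions of [1], our contributions are the following.

- For fixed $d\ge1$, a verifier that follows $d+1$ basis markings decides the property from the BRG in time $O(\mu^{d+1})$. Following $d$ markings is not enough.
- For fixed $d\ge1$, the worst-case period is $\Theta(n^{d+1})$. Hence any automaton that recognizes the observations that stay ambiguous needs $\Omega(n^{d+1})$ states in the worst case.
- Under the Strong Exponential Time Hypothesis (SETH), no algorithm improves the exponent $d+1$. With no hypothesis, $\Omega(d\log n)$ bits of memory are necessary for all large $d$.
- For safe nets with a linearly constrained crucial set, the problem is EXPSPACE-complete. It is in PSPACE if only polynomially many reachable markings are non-crucial.

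The reduction in [4] runs several automata side by side and then checks them one after another. We borrow this check. In [4], however, the simulation takes place in states that the specification ignores. Here all but $d$ states are crucial, so any group of components that can run on its own may stay ambiguous forever. Our constructions force every incomplete group to fall into the $d$ non-crucial markings simultaneously, while the complete group keeps its information.

Section II gives background. Section III recalls C-detectability and characterizes its period. Section IV presents the verifier, Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries and Background

### A. Automata

A nondeterministic finite automaton (NFA) has a state set $X$, an alphabet $E$ and a transition map $f:X\times E\to2^X$, extended to sets and words as usual. It is *deterministic* if $|f(x,e)|\le1$ for all $x$ and $e$. We write $[k]=\{1,\dots,k\}$. Logarithms are binary. When $d$ or $k$ is said to be fixed, hidden constants may depend on it.

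### B. Petri Nets

A *labeled Petri net* (LPN) is $G=(N,M_0,E,\ell)$, where $\ell$ assigns to each transition a label in $E$ or the empty word $\varepsilon$. Transitions labeled $\varepsilon$ are *unobservable*. We write $R$ for the set of reachable markings, and $UR(M)$ for the set of markings reached from $M$ by unobservable sequences. The net is *safe* if no reachable marking puts more than one token in a place.

As in [1], all nets to be verified are bounded and deadlock-free, and their unobservable subnet is acyclic. We exclude isolated transitions. Thus every finite firing sequence from a reachable marking extends to an infinite one, and every infinite one has an infinite observation.

An NFA can be viewed as an LPN with one place per state, one transition per edge, and a single token. We call this net *simple* if the automaton is deterministic, strongly connected, and has the alphabet $\{0,1\}$. Simple nets are safe and live, and they satisfy all the assumptions above.

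### C. Basis Markings

The BRG of $G$ is an NFA $(X,E,f)$ whose states are the *basis markings*, with $M_0\in X\subseteq R$. An edge fires an observable transition after a minimal unobservable sequence that enables it. We need only the following property.

**Proposition II.1** ([9]). For $x\in X$ and $w\in E^*$, the markings reached from $x$ by sequences with observation $w$ form the set $\bigcup_{y\in f(x,w)}UR(y)$.

We put $n=|X|$ and let $\mu$ be the number of edges. Every node has an outgoing edge, so $\mu\ge n$. If there are no unobservable transitions, the BRG is the reachability graph.

## III. C-Detectability

Following [1], observation may start at any reachable marking. The *estimate* after $w$ is

$$\mathcal C(w)=\{M \mid \exists M'\in R,\ \exists\sigma:\ M'[\sigma\rangle M,\ \ell(\sigma)=w\}.$$

Let $\mathcal M_c\subseteq R$ be the set of crucial markings. An estimate is *ambiguous* if it has at least two elements and meets $\mathcal M_c$.

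**Definition III.1** ([1]). $G$ is *strongly C-detectable* if $\mathcal C(w)$ is unambiguous for all sufficiently long $w$.

$G$ is *periodically strongly C-detectable*, or *PSC-detectable*, if some $K\in\mathbb N$ has the following property. For every infinite firing sequence $\sigma$ from a reachable marking and every prefix $\sigma'$ of $\sigma$, there is a prefix $\sigma'\sigma''$ of $\sigma$ such that $|\ell(\sigma'')|<K$ and $\mathcal C(\ell(\sigma'\sigma''))$ is unambiguous. We call the least such $K$ the *period*. ◇

**Definition III.2.** A finite or infinite word is *blind* if $\mathcal C(u)$ is ambiguous for each of its finite prefixes $u$, including $\varepsilon$. ◇

**Lemma III.3.** $G$ is PSC-detectable iff it has no infinite blind word. In that case its period is $L+2$, where $L$ is the greatest length of a blind word ($L=-1$ if there is none).

*Proof.* By König's lemma, there is no infinite blind word iff the blind words have bounded length.

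Suppose that $L$ is finite. Since the marking reached after $u$ lies in $R$, we have $\mathcal C(uv)\subseteq\mathcal C(v)$. After any observation $u$, the next $L+1$ labels have a prefix $v$ with $\mathcal C(v)$ unambiguous. Then $\mathcal C(uv)$ is unambiguous too, so $K=L+2$ works.

Conversely, a blind word of length $l$ begins the observation of some infinite firing sequence. Taking $\sigma'$ empty shows that any valid $K$ is at least $l+2$. Finally, $K=0$ is never valid. ∎

Thus, when the starting marking is unknown, a longest stretch of ambiguity can always be found at the beginning of an observation.

## IV. Verifying C-Detectability With $d+1$ Basis Markings

### A. Construction of the Verifier

As in [1], set $\alpha(x)=1$ if $UR(x)$ meets $\mathcal M_c$, and $\beta(x)=1$ if $|UR(x)|>1$. Otherwise these values are $0$. Our parameter is

$$d=|\{x\in X\mid \alpha(x)=0\}|.$$

It is at most $|R\setminus\mathcal M_c|$, with equality if there are no unobservable transitions.

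Call $S\subseteq X$ *ambiguous* if $\bigcup_{x\in S}UR(x)$ is ambiguous. Equivalently, some $x\in S$ has $\alpha(x)=1$, and either $|S|\ge2$ or $\beta(x)=1$. Supersets of ambiguous sets are ambiguous. Moreover,

$$\text{every } S\subseteq X \text{ with } |S|\ge\max(2,d+1)\text{ is ambiguous.}\tag{1}$$

**Lemma IV.1.** $\mathcal C(w)$ is ambiguous iff $f(X,w)$ is ambiguous.

*Proof.* By Proposition II.1, every reachable marking lies in $UR(x)$ for some $x\in X$. Since also $X\subseteq R$, the marking $M'$ in the definition of $\mathcal C(w)$ may be restricted to $X$. Applying the proposition again gives $\mathcal C(w)=\bigcup_{y\in f(X,w)}UR(y)$. ∎

**Definition IV.2.** The *verifier of order* $j$, written $V_j$, has as nodes the ambiguous subsets of $X$ with at most $j$ elements. It has an edge labeled $e$ from $U$ to $U'$ whenever $U'\subseteq f(U,e)$. ◇

### B. Verification

The next proof extends the backward selection of pairs used for detectors [3], [5, Prop. 4.5].

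**Theorem IV.3.** Let $k=\max(2,d+1)$.

1. A finite word is blind iff it labels a path of $V_k$.
2. $G$ is PSC-detectable iff $V_k$ is acyclic. The period is then at most one more than the number of nodes of $V_k$, hence at most $\sum_{j=0}^k\binom nj$.
3. Given the BRG with $\alpha$ and $\beta$, the property is decidable in time $O(\mu^k)$ for fixed $k$. Its failure can be recognized in nondeterministic space $O(k\log\mu)$.

*Proof.* 1) Let $w=e_1\cdots e_L$ and $S_t=f(X,e_1\cdots e_t)$. If $w$ labels a path $U_0,\dots,U_L$, then $U_t\subseteq S_t$ by induction. So each $S_t$ is ambiguous and $w$ is blind.

Conversely, let $w$ be blind. Choose $U_L\subseteq S_L$ of size $\min(k,|S_L|)$. Given $U_{t+1}$, choose for each of its elements one $e_{t+1}$-predecessor in $S_t$. Add further elements of $S_t$ until the resulting set $U_t$ has size $\min(k,|S_t|)$. Each $U_t$ either equals $S_t$ or has $k$ elements, so it is ambiguous by assumption or by (1). Hence $U_0,\dots,U_L$ is a path labeled $w$.

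2) This follows from 1) and Lemma III.3.

3) Form a graph with two copies of $X^k$, keeping in the first copy only the tuples whose set of entries is ambiguous. Draw an arc from a tuple $x$ of the first copy to a tuple $z$ of the second if every entry of $z$ occurs in $x$. Draw an arc from $z$ to a tuple $y$ of the first copy if some label $e$ satisfies $y_i\in f(z_i,e)$ for all $i$.

Two consecutive arcs starting in the first copy give an edge of $V_k$. Conversely, if each node of $V_k$ is listed as a fixed tuple, every edge arises in this way. So this graph has a cycle iff $V_k$ has one. It has at most $k^kn^k+\mu^k$ arcs, which gives the time bound. For the space bound, guess a cycle of $V_k$ one node at a time. ∎

In words, the part of an estimate beyond $k$ basis markings never has to be stored.

**Example IV.4.** Let $d\ge1$. One token moves around a circuit of $d+1$ places, all transitions have the same label, and exactly one marking is crucial. The estimate is always $R$, so the net is not PSC-detectable. A set of at most $d$ markings misses some position, and within $d$ steps this gap moves onto the crucial marking. Hence $V_d$ is acyclic, and the order $d+1$ cannot be lowered. A three-state example in [3] plays the same role for the detector. ◇

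## V. Lower Bounds

Example IV.4 concerns one particular verifier. We now prove bounds that apply to other methods as well.

### A. Track Systems

**Definition V.1.** Let $k\ge2$. A *$k$-track system* has a nonempty alphabet $\Gamma$ and a proper subset $Z(a)\subsetneq[k]$ for each $a\in\Gamma$. It also has disjoint finite sets $Q_1,\dots,Q_k$, called *tracks*, with union $Q$. Track $i$ has a *home state* $o_i\in Q_i$ and a partial transition function $\delta:Q_i\times\Gamma\to Q_i$. Whenever $q\in Q_i$ and $\delta(q,a)$ is defined, we require

$$\delta(q,a)=o_i\iff i\in Z(a).$$

A track *reads* a word if it has a run on that word from some state. A *relay* is a nonempty set $J\subseteq[k]$ together with an infinite word $w$ such that every track in $J$ reads $w$, and $J\not\subseteq Z(a)$ for every letter $a$ of $w$. ◇

In a relay, a group of tracks runs forever and no letter sends the whole group home. The next lemma turns this into ambiguity, using only $k-1$ non-crucial markings for the $k$ home states.

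**Lemma V.2.** From a $k$-track system one can construct a simple net $G$ with exactly $k-1$ non-crucial markings and $n\le2k|Q|(k|\Gamma|+3)$ reachable markings, such that:

1. If all tracks read a common word of length $L\ge1$, then $G$ has a blind word of length at least $L-1$.
2. If there is no relay, then $G$ is PSC-detectable.

*Proof.* We construct a deterministic automaton in three steps.

*Step 1: sharing the home states.* Take states $z_1,\dots,z_{k-1}$, and a state $(q,h)$ for each non-home $q\in Q$ and each $h\in[k]$. For $h\in[k]$ define an injection $\varphi_h$ on $Q\setminus\{o_h\}$ by

$$\varphi_h(q)=(q,h)\ \text{ for non-home } q,\qquad \varphi_h(o_i)=\begin{cases}z_i,& i<h,\\ z_{i-1},& i>h.\end{cases}$$

Put $h(a)=\min([k]\setminus Z(a))$, and note that $\delta(q,a)$ never equals $o_{h(a)}$. The letters are the pairs $(h,a)\in[k]\times\Gamma$. The letter $(h,a)$ maps $\varphi_h(q)$ to $\varphi_{h(a)}(\delta(q,a))$ whenever $q\ne o_h$ and $\delta(q,a)$ is defined. It is undefined elsewhere. This automaton has $n_1\le k|Q|$ states.

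*Step 2: strong connectivity.* Add states $y_1,\dots,y_{n_1}$ and three letters. The letter *reset* maps every state to $y_1$. The letter *next* maps $y_j$ to $y_{j+1}$ for $j<n_1$. The letter *enter* maps $y_j$ to the $j$th state of Step 1.

*Step 3: two labels.* Number the $g=k|\Gamma|+3$ letters from $0$ to $g-1$, with *reset* last. Replace each state $x$ by states $\langle x,j\rangle$ for $0\le j<g$. Label $0$ maps $\langle x,j\rangle$ to $\langle x,j+1\rangle$ if $j<g-1$. Label $1$ maps $\langle x,j\rangle$ to $\langle x',0\rangle$ if letter $j$ maps $x$ to $x'$. Thus $0^j1$ encodes letter $j$.

Every state reaches $\langle y_1,0\rangle$ and is reached from it, so the resulting net $G$ is simple. Its non-crucial markings are the states $\langle z_i,0\rangle$.

*Proof of 1).* Let all tracks read $a_1\cdots a_L$, with track $i$ in state $q_i^t$ after $t$ letters. For $t\ge1$, the $k$ states $\varphi_{h(a_t)}(q_i^t)$ are defined and distinct. The letter $(h(a_t),a_{t+1})$ maps them to the corresponding states for $t+1$. The encoding of these $L-1$ letters therefore keeps $k$ distinct markings in the estimate at all times. By (1), it is blind.

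*Proof of 2).* Suppose that $G$ has an infinite blind word. No run is labeled $0^g$, and after a label $1$ the estimate contains only states $\langle x,0\rangle$. So the part of the word after its first $1$ encodes an infinite sequence of letters $v_1v_2\cdots$. The estimates at the ends of the code blocks give sets $S_0,S_1,\dots$ of states of Step 2, where $S_t$ is the image of $S_{t-1}$ under $v_t$. Each $S_t$ has at least two elements and is not contained in $\{z_1,\dots,z_{k-1}\}$.

No $v_t$ is *reset*, since that letter leaves one state. The states $y_j$ therefore disappear for good after any letter other than *next*, or after $n_1$ occurrences of *next*. Hence $v_t=(h_t,a_t)$ for all large $t$.

By determinism, $|S_t|$ is nonincreasing and so eventually constant. Thus, for all large $t$, the letter $v_{t+1}$ is defined on all of $S_t$. The set $S_t$ lies in the image of $\varphi_{h(a_t)}$ and contains some pair $(q,h(a_t))$. Since $v_{t+1}$ is defined on this pair, $h_{t+1}=h(a_t)$.

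Put $U_t=\varphi_{h(a_t)}^{-1}(S_t)$. For all large $t$, the letter $a_{t+1}$ is then defined on all of $U_t$ and maps it onto $U_{t+1}$. So the set $J$ of tracks that meet $U_t$ is constant and nonempty, and these tracks read $a_{t+1}a_{t+2}\cdots$. If $J\subseteq Z(a_{t'})$ for some $t'>t$, then $U_{t'}$ contains only home states and $S_{t'}\subseteq\{z_1,\dots,z_{k-1}\}$, which is impossible. We have found a relay. The claim now follows from Lemma III.3. ∎

### B. The Period

For $s\ge1$, put

$$p_i=1+i\,k!\,s,\qquad i\in[k].\tag{2}$$

These numbers exceed $s$ and are pairwise coprime. Indeed, a prime dividing $p_i$ and $p_j$, with $i\ne j$, divides $(j-i)k!s$. It then divides $k!s$, so it cannot divide $p_i$. Cycles of coprime lengths are a classical source of long words [15].

**Theorem V.3.** Fix $d\ge1$. Among PSC-detectable nets with at most $n$ basis markings, exactly $d$ of which have $\alpha=0$, the largest period is $\Theta(n^{d+1})$. The lower bound holds for simple nets.

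*Proof.* The upper bound is Theorem IV.3. For the lower bound, let $k=d+1$. Let $\Gamma$ consist of the proper subsets of $[k]$, with $Z(a)=a$. Track $i$ is $\mathbb Z/p_i\mathbb Z$, with home state $0$. On this track, $\delta(x,a)=x+1$ is defined exactly when

$$x+1\equiv0\pmod{p_i}\iff i\in a.$$

Suppose that the tracks in $J$ read $a_1a_2\cdots$ from states $x_i$. By the Chinese remainder theorem, some $t\ge1$ satisfies $x_i+t\equiv0\pmod{p_i}$ for all $i\in J$. Then $J\subseteq Z(a_t)$. So there is no relay, and the net of Lemma V.2 is PSC-detectable. It has $O(s)$ markings.

Let $P=p_1\cdots p_k$. For $1\le t<P$, the set $a_t=\{i\mid p_i\text{ divides }t\}$ is a proper subset of $[k]$. All tracks read $a_1\cdots a_{P-1}$ from state $0$. By Lemmas V.2 and III.3, the period is at least $P>s^{d+1}$. ∎

For $d=1$, the quadratic order agrees with the known synchronization delay of local automata [14]. Each further non-crucial marking raises the exponent by one.

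**Corollary V.4.** Fix $d\ge1$.

1. For the nets constructed in Theorem V.3, every NFA that accepts exactly the finite blind words has $\Omega(n^{d+1})$ states, even if it has $\varepsilon$-moves.
2. For infinitely many $m$, there is a safe net with $m$ places and $d$ non-crucial markings such that every safe LPN generating exactly its finite blind words has at least $(d+1)m-O(\log m)$ places.

*Proof.* 1) The language is finite. On an accepting path for its longest word, the states reached after different numbers of labels must therefore be distinct.

2) Take a net from 1) with $n$ markings, and let $m$ be least with $\binom m{\lfloor m/2\rfloor}\ge n$. Encode the markings by distinct $\lfloor m/2\rfloor$-subsets of $m$ places. For each edge, use a transition that consumes the source subset and produces the target subset. No subset contains another, so the reachability graph is unchanged. By the choice of $m$, we have $n>2^{m-1}/m$. A safe net with $m'$ places has at most $2^{m'}$ reachable markings, so 1) gives the bound. ∎

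Hence the number of nodes of $V_{d+1}$ is optimal in the worst case, up to a factor that depends only on $d$.

**Example V.5.** At the other extreme, $d=n-1\ge1$, the node bound of Theorem IV.3 is attained exactly. We use a binary counter on subsets, a device known from NFA mortality [17].

Take a one-token net with a crucial marking $c$ and non-crucial markings $b_0,\dots,b_{d-1}$. Label $e_j$ leads from $b_j$ to each of $c,b_0,\dots,b_{j-1}$, and from $b_i$ to itself for $i>j$. Label $e_j'$ leads only from $c$ to $b_j$, so it occurs in no blind word.

Give an estimate $S$ the value $\sum_{b_i\in S}2^i$. A blind word can use $e_j$ only when $b_j\in S$, and the value then decreases. It decreases by exactly one if $j$ is the least such index. So the longest blind word has length $2^d-2$, and the period is $2^{n-1}$. This is one more than the number of ambiguous sets. ◇

### C. Verification Time

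Now give each track a start state $b_i\ne o_i$ and a set $F_i\subseteq Q_i$ of accepting states. The next construction makes the tracks leave home one at a time, which checks that all of them are still present.

**Proposition V.6.** Fix $k\ge2$. From a $k$-track system with no relay one can construct a simple net with $k-1$ non-crucial markings and $O(|Q||\Gamma|)$ markings in all. The net fails to be PSC-detectable iff some word is accepted by all tracks.

*Proof.* Add a state $c_i$ to each track $i$. Add letters $e_1,\dots,e_{k+1}$, with $Z(e_j)=[k]\setminus\{j\}$ for $j\le k$ and $Z(e_{k+1})=\emptyset$.

The letter $e_1$ is defined exactly on the accepting states. For $j\le k$, the letter $e_{j+1}$ is defined exactly on $c_j$ and on the states $o_i$ with $i\ne j$. Where defined, $e_j$ with $j\le k$ sends track $j$ to $c_j$ and every other track home, while $e_{k+1}$ sends track $i$ to $b_i$. Old letters are undefined on the states $c_i$. Apply Lemma V.2 to this enlarged system.

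If all tracks accept $u$, then they all read $(ue_1\cdots e_{k+1})^\omega$. The net then has arbitrarily long blind words and is not PSC-detectable.

Conversely, suppose that the net is not PSC-detectable, so that the enlarged system has a relay $(J,w)$. The word $w$ contains infinitely many new letters, since otherwise a suffix of it would give a relay of the original system. After each letter of $w$, some track in $J$ is away from home. There are two cases.

- After $e_j$ with $j\le k$, this must be track $j$, in state $c_j$. So $j\in J$, and the next letter is $e_{j+1}$.
- After $e_{k+1}$ or an old letter, the track is in an old non-home state. So the next letter is $e_1$ or an old letter.

Thus $w$ has a factor $e_{k+1}ue_1\cdots e_k$ with $u\in\Gamma^*$. It follows that $J=[k]$ and that every track accepts $u$. ∎

SETH [16] implies that, for every $\eta>0$, satisfiability of CNF formulas with $v$ variables and $c$ clauses cannot be decided in time $2^{(1-\eta)v}(v+c)^{O(1)}$. We split the variables into blocks, as in Wehar's bound for automata intersection [11].

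**Theorem V.7.** Assume SETH, and fix $d\ge1$ and $\epsilon>0$. No algorithm decides PSC-detectability in time $O(n^{d+1-\epsilon})$ for simple nets with $n$ markings, $d$ of them non-crucial.

*Proof.* We may assume $\epsilon\le1$. Put $k=d+1$. Given a formula, add dummy variables so that $k$ divides $v$, and split the variables into $k$ equal blocks.

The words to be accepted consist of $v$ bits, giving an assignment, followed by $c$ indices from $[k]$, one for each clause. Track $i$ counts positions and stores the bits of block $i$. At the position of a clause it can read any index other than $i$. It can read $i$ only if the stored bits satisfy that clause. It accepts after the last clause.

Some word is accepted by all tracks iff the formula is satisfiable. Add isolated home states, and put $Z(a)=\emptyset$ for every letter. No track reads an infinite word, so there is no relay.

Proposition V.6 gives a net with $n=O(2^{v/k}(v+c))$ markings, which can be written down in time $2^{v/k}(v+c)^{O(1)}$. The assumed algorithm would therefore decide satisfiability in time $2^{(1-\epsilon/k)v}(v+c)^{O(1)}$. ∎

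Simple nets have $\mu\le2n$, so this matches Theorem IV.3. It also settles the exponent for the other property named in the future work of [1]. Comparable quadratic bounds for the ambiguity of automata appear in [13].

**Corollary V.8.** Strong C-detectability is decidable in time $O(\mu^2)$ from the BRG with $\alpha$ and $\beta$. Under SETH, it is not decidable in time $O(\mu^{2-\epsilon})$ for any $\epsilon>0$.

*Proof.* The upper bound is the usual pair construction. Every ambiguous set has an ambiguous subset with at most two elements. So the property fails iff, in the label-synchronized product of the BRG with itself, some pair $(x,y)$ with $\{x,y\}$ ambiguous is reachable from a cycle.

In a simple net with $d=1$, an estimate is ambiguous iff it has at least two elements, and its size never increases. The strong and periodically strong properties therefore coincide, and Theorem V.7 applies. ∎

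### D. Verification Memory

In this subsection, machines are nondeterministic Turing machines with a read-only input and a binary work tape. We use a theorem of Wehar [10]; earlier bounds of this kind are due to Kasai and Iwata [12].

**Proposition V.9** ([10]). There is a constant $c_0>0$ with the following property for all large $r$. No such machine recognizes, in space $c_0r\log s$ on inputs of length $s$, whether $r$ given deterministic automata accept a common word.

The automata here may have cycles, so using them directly as tracks could create relays. We use coprime clocks to force the tracks home, and we move the simulated states to other tracks before they are lost.

**Theorem V.10.** There is a constant $\gamma>0$ with the following property for all large $d$. No such machine recognizes the failure of PSC-detectability in space $\gamma d\log n$ for simple nets with $n$ markings, at most $d$ of them non-crucial.

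*Proof.* Put $r=\lfloor(d+1)/2\rfloor$ and $k=2r$. Let deterministic automata $A_1,\dots,A_r$, with disjoint state sets, be given by an input of length $s\ge2$. A *content* is a state of one of them or the empty content $\bot$.

*Construction.* Take $p_i$ as in (2). A state of track $i$ is a triple $(x,j,u)$, with a clock $x\in\mathbb Z/p_i\mathbb Z$, a phase $j\in\{0,\dots,r\}$ and a content $u$. The home state is $(0,0,\bot)$. The start state is $(1,0,u_i)$, where $u_i$ is the initial state of $A_i$ for $i\le r$, and $u_i=\bot$ otherwise. A state is accepting if its phase is $0$ and its content is accepting or $\bot$.

There are three kinds of letters.

- The letter *skip* requires phase less than $r$ and increments the phase.
- A *swap* $(i,i',u,u')$, with $i\ne i'$, acts like *skip*. In addition, track $i$ must hold $u$ and replaces it by $u'$, and track $i'$ must hold $u'$ and replaces it by $u$.
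- A *tick* $(b,Y)$ consists of an input symbol $b$ and a set $Y\subsetneq[k]$. It maps $(x,r,u)$ to $(x+1,0,u\cdot b)$, where $\bot\cdot b=\bot$. On track $i$, it requires that $x+1\equiv0$ iff $i\in Y$, and that $u=\bot$ if $i\in Y$.

Put $Z(b,Y)=Y$ for ticks and $Z=\emptyset$ for the other letters. This is a track system.

*There is no relay.* An infinite word read by the tracks in a nonempty set $J$ contains infinitely many ticks. By the Chinese remainder theorem, all their clocks reach $0$ at some common tick $(b,Y)$, and then $J\subseteq Y$.

*Correctness.* Suppose that all tracks accept a word. Each swap then only exchanges two contents, and each tick applies the same symbol to all contents. So the symbols of the ticks form a word accepted by every $A_j$.

Conversely, if the $A_j$ accept a common word, they accept one of length less than $s^r$. At the $t$th tick, the clocks that reach $0$ are those in $Y_t=\{i\mid p_i\text{ divides }t+1\}$. Here $t+1\le s^r$, while any product of $r$ of the $p_i$ exceeds $s^r$. Hence $|Y_t|<r$. Exactly $r$ tracks are empty at all times, so fewer than $r$ swaps suffice to empty all tracks in $Y_t$. Perform these swaps, skip until phase $r$, and tick with the $t$th symbol and $Y_t$. All tracks accept the resulting word.

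*Space.* For fixed $r$, both $|Q|$ and $|\Gamma|$ are $O(s^2)$. Proposition V.6 gives a simple net with $n=O(s^4)$ markings, of which $2r-1\le d$ are non-crucial. A state of this net is a tuple whose length does not depend on $r$ and whose entries have $O(\log s)$ bits once $s$ is large. So any symbol of its description can be recomputed from the input in space $O(\log s)$, with a constant independent of $r$.

A machine as in the statement would thus recognize intersection nonemptiness in space $C(\gamma d+1)\log s$ for all large $s$, where $C$ is an absolute constant. Shorter inputs can be handled in the finite control. Since $d\le2r$, the choice $\gamma=c_0/(4C)$ contradicts Proposition V.9 for large $r$. ∎

The space bound of Theorem IV.3 is therefore optimal up to an absolute constant factor.

### E. Safe Nets With $\mathcal M_c$ Described by GMECs

As in [1], let $\mathcal M_c$ now be given by generalized mutual exclusion constraints (GMECs), that is, by linear inequalities on markings. A single such constraint can make $d$ exponential in the size of the net. The closest known result is the EXPSPACE-completeness of *weak* detectability for modular systems [8]. As is usual in such reductions, each run below follows one tape cell.

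**Theorem V.11.** For safe nets with $\mathcal M_c$ given by GMECs, deciding PSC-detectability is EXPSPACE-complete. Hardness holds with one GMEC and no unobservable transitions. The problem is in PSPACE if $|R\setminus\mathcal M_c|$ is bounded by a fixed polynomial in the input size.

*Proof.* *Upper bounds.* Parts 1) and 2) of Theorem IV.3 hold, with the same proof, for sets of reachable markings. For this, take $X=R$, let $f(M,e)$ be the set of markings reached from $M$ with observation $e$, use ambiguity as in Section III, and take any $k\ge\max(2,|R\setminus\mathcal M_c|+1)$. For safe nets, membership in $R$ and in $f(M,e)$ can be tested in polynomial space. A cycle of $V_k$ can thus be guessed in space $k$ times a polynomial. Savitch's theorem gives both upper bounds.

*The machine.* It is EXPSPACE-hard to decide whether a given deterministic Turing machine $T$ accepts the blank tape, where $T$ uses at most $H=2^m$ cells and $m\ge1$ is given in unary. Write its configurations as words of length $H$ over an alphabet of polynomial size $b$. If $T$ accepts, it does so in fewer than $b^H$ steps. We assume that its initial state is not accepting.

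Build a deterministic machine $T'$ on $H$ cells that can sense both ends of the tape. Whatever symbols it reads, it moves at every step and changes direction exactly at the ends, unless it halts. Each return to the left end starts a new pass. The tape has two layers, holding a configuration of $T$ and an $H$-digit counter in base $b$.

A *working pass* simulates one step of $T$ and increments the counter, halting on overflow. If the step reaches an accepting state, the next pass is a *reset pass*, which writes the initial configuration and the counter value $0$. All other passes are working passes.

An infinite run of $T'$, from any configuration, contains infinitely many resets, since otherwise the counter overflows. Two consecutive complete resets enclose an accepting computation of $T$. Conversely, if $T$ accepts, then $T'$ runs forever after a reset. Hence $T$ accepts iff $T'$ has an infinite run from some configuration.

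*The net.* A marking encodes a mode, *idle* or *active*, and a tuple $(q,i,\rho,a)$. Here $q$ is a state of $T'$, $i\in\{0,\dots,H-1\}$ is the head position, $\rho\in\mathbb Z/H\mathbb Z$ is an offset, and $a$ is a tape symbol. The marking *follows* cell $i-\rho \bmod H$ and records its symbol $a$. We use one place for each mode, state and symbol, and two complementary places for each bit of $i$ and $\rho$.

There is a label $(q,a',\theta)$ for each move of $T'$, where $a'$ is the scanned symbol and $\theta$ tells whether the head is at the left end, at the right end, or inside. This label is enabled at the active markings that agree with $q$ and $\theta$ and that satisfy $a=a'$ if $\rho=0$. It updates $q$ and adds the head movement to both $i$ and $\rho$. If $\rho$ was $0$, it also replaces $a$ by the written symbol.

Polynomially many transitions suffice. Classify the values of a register by their last bit and the length of their final run of equal bits. Each of these $2m$ classes is defined by fixing some bits. Adding $\pm1$ changes only those bits, and the class determines whether the value is $0$ or $H-1$.

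Transitions labeled *edit* switch from active to idle mode or, in idle mode, change $q$, $a$ or a single bit. A transition labeled *start* switches from idle to active mode. The net is thus safe and deadlock-free, and all encodings are reachable. The crucial markings are the active ones with $\rho=0$. This is one GMEC: the idle place and the places for the 1-bits of $\rho$ hold at most $0$ tokens in total.

*Correctness.* Given an infinite run of $T'$, take the $H\ge2$ active markings that follow its cells. All of them can generate the labels of the run, they stay distinct, and one of them is crucial at each time. So these labels form an infinite blind word.

Conversely, take an infinite blind word. It contains no *edit*, because only idle markings remain after that label. Hence *start* can occur only as its first label. All later labels act deterministically, so the size of the estimate is eventually constant. From then on, each label is enabled at every marking of the estimate.

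Since the head sweeps the tape, some later label reports the left end. After it, all markings of the estimate agree on $q$ and $i$. The head goes on to visit every cell, and the estimate always contains a marking with $\rho=0$. So every cell is followed by some marking. Choose one such marking for each cell. Together they describe a configuration of $T'$. None of them is ever disabled, so each subsequent label reports the true scanned symbol, and $T'$ runs forever from this configuration. ∎

Since PSPACE $\ne$ EXPSPACE, PSC-detectability of safe nets cannot be decided by building a safe verifier net in polynomial time and then testing a polynomial-space condition on it, such as the existence of a reachable marking or cycle.

## VI. Conclusions and Future Work

The cost of periodically strong C-detectability is governed by the number $d$ of basis markings whose unobservable reach avoids the crucial set. For fixed $d\ge1$, the observer of [1] can be replaced by a verifier of order $d+1$. The exponent $d+1$ is optimal for the period and for automata that recognize blind words, and under SETH it is optimal for verification time. Memory must grow linearly with $d$, and for safe nets with unrestricted $d$ the problem is EXPSPACE-complete.

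We have not treated the two weak types of C-detectability. It also remains to find the leading constant in Theorem V.3, and the order of the largest period when $d$ grows with $n$ but stays below the extreme of Example V.5.
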